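# Worst-Case Bounds for Abstract Answer Set Solvers with Backjumping and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler (2011) modeled answer set solvers with backjumping and learning by paths in a graph, and proved that they terminate with a correct result. We make this theorem quantitative for normal programs with $n$ atoms. Our solvers propagate unfounded sets before each decision, as SMODELS$_{cc}$ does, learn an asserting clause at each conflict, and forget nothing.

With a random static decision order, such a solver meets at most $6\binom{n}{\lfloor n/2\rfloor}$ conflicts in expectation. If the rules other than constraints have at most $t-1$ negated atoms each, randomized decision strategies give $O(n^2c_t^n)$ expected conflicts, where $c_t<2-1/t$ and $c_3=31/19$, and $O(n^23^{n/3})$ for $t=2$. If these rules also have no positive body atoms and $t$ is fixed, a strategy with restarts stays within a polynomial factor of the largest number of answer sets that such a program can have. Among solvers whose learned clauses are justified by propagation, the first bound is optimal up to the factor 6, and the last two up to polynomial factors.

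## 1 Introduction

Answer set solvers combine propagation rules specific to logic programs with backjumping and clause learning. Adapting the method of Nieuwenhuis et al. (2006), Lierler (2011) represented their computations on a program $\Pi$ by paths in a graph $\text{SML}_\Pi$. The main theorem about this graph, Proposition 8 of that paper, says that every path has finitely many Basic edges, that a reachable semi-terminal state gives an answer set, and that *FailState* is reachable exactly when $\Pi$ has none.

This theorem leaves open whether the solver can be guaranteed to do better than a search through all $2^n$ sets of atoms. Special-purpose algorithms with such guarantees are known (Lonc and Truszczyński 2004; 2006). But neither these algorithms nor bounds on the number of answer sets directly bound the length of a path, because a solver has to refute every dead end by its own inference rules.

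In this paper we show that the inference rules of SMODELS$_{cc}$ suffice, provided that decision atoms are chosen suitably and learned clauses are kept. We determine the worst-case number of conflicts up to a constant factor for arbitrary normal programs. We determine it up to a polynomial factor for programs with one negated atom per rule, and for programs in which each derivation needs only a bounded number of negative assumptions. In the latter case the answer is expressed by the maximum number of minimal transversals of a hypergraph.

For programs with at most $t-1$ negated atoms per rule we obtain the base

$$c_t=2-\frac{1+e_t}{(2t-1)(1-e_t)},\qquad e_t=\Bigl(1-\frac1t\Bigr)^t. \tag{1}$$

Positive bodies and constraints may be arbitrarily long. For comparison, $c_3<1.632$, while the algorithm of Lonc and Truszczyński (2006) for rules with three literals in total has base $1.6701$. We do not claim that $c_t$ is optimal. All our bounds count transitions, not the time spent on propagating learned clauses.

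Section 2 recalls the graph, and Section 3 describes the paths that we study. The bounds are stated in Section 4 and proved in Section 5. Section 6 applies them to the *Decision* and *FirstUIP* learning schemes and shows that they fail for the priorities of SUP. Earlier work is discussed in Section 7.

## 2 Review: Logic Programs and the Graph $\text{SML}_\Pi$

### 2.1 Logic Programs

For a set $M$ of literals, $M^+$ and $M^-$ are the sets of atoms that occur in $M$ positively and negatively, and $\overline M$ is the set of complements of its elements.

A program $\Pi$ is a finite set of rules $a\leftarrow B$, where the body $B$ is a set of literals and *not* $b$ is identified with $\neg b$. The rule is *proper* if $a$ is an atom, and a *constraint* if $a$ is $\bot$. Constraints have nonempty bodies, and we identify $\leftarrow B$ with the clause $\overline B$. The set of atoms of $\Pi$ is $\sigma$, and $n=|\sigma|\ge1$.

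For $X\subseteq\sigma$, let $G(X)$ be the least model of the rules $a\leftarrow B^+$ obtained from the proper rules $a\leftarrow B$ with $B^-\cap X=\emptyset$. The operator $G$ is antimonotone. A set $X$ is an *answer set* if $G(X)=X$ and $X$ satisfies the constraints. Distinct answer sets are thus incomparable under inclusion.

A body $B$ is *cancelled* by $M$ if $\overline B\cap M\ne\emptyset$. A set $U$ of atoms is *unfounded* on a consistent set $M$ if, for every rule $a\leftarrow B$ with $a\in U$, either $B$ is cancelled by $M$ or $B^+$ meets $U$.

### 2.2 Graph $\text{SML}_\Pi$

A state is *FailState* or a pair $M||\Gamma$. The *record* $M$ is a list of literals without repetitions, in which decision literals are marked by $\Delta$. The component $\Gamma$ is a set of constraints entailed by $\Pi$, that is, true in all its answer sets. Five *propagation rules* append a literal to $M$:

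| Rule | Literal | Condition |
|---|---|---|
| *Unit Propagate LP* | $a$ | $a\leftarrow B$ is a proper rule and $B\subseteq M$ |
| *All Rules Cancelled* | $\neg a$ | all bodies of rules for $a$ are cancelled |
| *Backchain True* | $l$ | $a\in M$, $a\leftarrow B\in\Pi$, $l\in B$, and all other bodies for $a$ are cancelled |
| *Backchain False* | $\overline l$ | $a\leftarrow l,B\in\Pi\cup\Gamma$, $B\subseteq M$, and $\neg a\in M$ or $a=\bot$ |
| *Unfounded* | $\neg a$ | $M$ is consistent and $a$ belongs to a set unfounded on $M$ |

*Decide* appends an unassigned literal and marks it. *Fail* leads from an inconsistent record without decision literals to *FailState*. *Backjump LP* replaces an inconsistent record $P\,l^\Delta Q$ by $P\,l'$ if $\Pi$ entails $l'\vee\overline P$. The rules listed so far are *Basic*, and a state $M||\Gamma$ is *semi-terminal* if none of them applies. *Learn LP* adds an entailed constraint to $\Gamma$. We also allow *Restart*, which empties the record (Lierler 2011, Section 7.1).

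For any set $\Gamma$ of constraints, call a set of literals *$\Gamma$-closed* if it is consistent and contains every literal that a propagation rule produces from it. *Closed* means $\emptyset$-closed. The conditions in the table persist when $\Gamma$ grows, and when $M$ grows and stays consistent. Consequently, a literal produced from $M||\Gamma$ belongs to every $\Gamma$-closed superset of $M$, and an intersection of $\Gamma$-closed sets is $\Gamma$-closed.

A complete consistent set $L$ is closed under *Unit Propagate LP* and *Backchain False* exactly when it is a model of $\Pi\cup\Gamma$. A model $L$ is closed under *Unfounded* exactly when $L^+$ is an answer set (Saccà and Zaniolo 1990; Lierler 2011, Lemmas 3 and 4). Answer sets are supported, so the other two rules add nothing to them. Hence

$$L\text{ is }\Gamma\text{-closed}\iff L^+\text{ is an answer set of }\Pi\text{ and }L\models\Gamma. \tag{2}$$

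## 3 Conflict-Driven Paths

A *conflict* is a state with an inconsistent record. A path from $\emptyset||\emptyset$ is *conflict-driven* if it satisfies the following conditions.

(i) *Decide* is applied to $M||\Gamma$ only if $M$ is $\Gamma$-closed.

(ii) A conflict is left only by *Fail* or *Backjump LP*.

(iii) *Backjump LP* and *Learn LP* occur only in pairs
$$P\,l^\Delta Q||\Gamma\Longrightarrow P'\,l'||\Gamma\Longrightarrow P'\,l'||\Gamma\cup\{l'\vee C\}.$$
Here $l$ is the last decision literal, and the clause $l'\vee C$ is *asserting*: $\overline C\subseteq P$ and $l'$ is unassigned by $P$. The list $P'$ is the shortest prefix of the record that contains $\overline C$ and is followed by a decision literal.

(iv) *Restart* occurs, if at all, only directly after *Learn LP*.

We treat the pair in (iii) as one step. The path is *finished* if it ends in *FailState* or in a state $M||\Gamma$ with $M$ complete and $\Gamma$-closed. Such a state is semi-terminal.

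For instance, let $\Pi$ be
$$a\leftarrow\textit{not }b,\qquad b\leftarrow\textit{not }a,\qquad c\leftarrow a,\qquad \leftarrow a,c.$$
Deciding $a$ and propagating leads to the conflict $a^\Delta\,c\,\neg c||\emptyset$. The asserting clause $\neg a$ gives the state $\neg a||\{\neg a\}$. Propagation then finishes the path with the record $\neg a\,b\,\neg c$.

*Proposition 1*
For any program $\Pi$,

(a) a conflict-driven path with $K$ conflicts has at most $(n+4)(K+1)$ edges,

(b) a finite conflict-driven path that is not finished can be extended,

(c) if a finished path ends in $M||\Gamma$ then $M^+$ is an answer set, and if it ends in *FailState* then $\Pi$ has no answer sets.

This is the correctness theorem of Lierler (2011) in the form that we need. It reduces our task to counting conflicts. We derive it from two invariants that are also used later.

*Lemma 1*
Let $M||\Gamma$ be a state of a conflict-driven path, and let $P$ be a prefix of $M$.

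(a) Every $\Gamma$-closed set that contains the decision literals of $P$ contains $P$.

(b) If $P$ is followed in $M$ by a decision literal, then $P$ is $\Gamma$-closed.

*Proof*
We use induction along the path.

(a) Enlarging $\Gamma$ can only shrink the family of $\Gamma$-closed sets, so it suffices to check a newly appended nondecision literal. A propagated literal belongs to every $\Gamma$-closed superset of the preceding record. The same holds for $l'$ in (iii), by *Backchain False* for the new constraint.

(b) *Decide* preserves the property by (i). After step (iii), a prefix followed by a decision literal is shorter than $P'$. It therefore misses a literal of $\overline C$, and it also misses $\overline{l'}\notin\overline C$. The new constraint produces nothing from this prefix. The other steps neither change $\Gamma$ nor add a decision literal. □

*Proof of Proposition 1*
(a) The edges that append a literal by propagation or decision form at most $K+1$ runs, each of length at most $n+1$. Each conflict accounts for at most three other edges.

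(b) A consistent record admits propagation or *Decide* unless it is complete and $\Gamma$-closed. A conflict without decision literals admits *Fail*. At any other conflict $P\,l^\Delta Q||\Gamma$, with $l$ the last decision literal, Lemma 1(a) shows that no $\Gamma$-closed set contains $P\cup\{l\}$. By (2), $\Pi$ entails the asserting clause $\overline l\vee\overline P$, which can be used in (iii).

(c) The first claim follows from (2). When *Fail* applies, Lemma 1(a) shows that no $\Gamma$-closed set exists, and (2) gives the second claim. □

## 4 The Number of Conflicts

### 4.1 Decisions by a Random Ranking

A set $W$ of atoms *violates* a proper rule $a\leftarrow B$ if $B^+\subseteq W$ and $W$ is disjoint from $\{a\}\cup B^-$. Fix an order of the rules. Let $E(W)$ be $\{a\}\cup B^-$ for the first proper rule violated by $W$, and $\emptyset$ if there is no such rule.

Give the atoms independent ranks $\rho(a)$, uniform in $[0,1]$, and fix $p\in[0,1]$. An atom is *late* if its rank exceeds $1-p$, and *early* otherwise.

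We define a binary tree $T_{\rho,p}$ whose nodes are sets of literals. The root is $\emptyset$. The *label* of a node $\alpha$ is the early atom of least rank unassigned by $\alpha$. If all early atoms are assigned, the label is the unassigned atom of least rank in $E(\alpha^+)$. If there is no such atom either, $\alpha$ is a leaf. A node $\alpha$ with label $a$ has the children $\alpha\cup\{a\}$ and $\alpha\cup\{\neg a\}$.

For a consistent record $M$, walk down from the root, following the values of the labels in $M$ for as long as they are assigned. Let $\alpha(M)$ be the node reached. We show in Section 5.1 that $\alpha(M)$ is not a leaf when $M$ is closed and incomplete. A conflict-driven path *follows* $T_{\rho,p}$ if every application of *Decide* to a record $M$ assigns the label of $\alpha(M)$, with either sign. This label is found in polynomial time, without building the tree. For $p=0$ it is simply the unassigned atom of least rank.

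Let $K(\rho,p)$ be the largest number of conflicts on a conflict-driven path that follows $T_{\rho,p}$. The maximum ranges over all signs of decisions, orders of propagation, asserting clauses and restart policies, including the policy of never restarting. For $t\ge2$ put
$$p_t=\frac{2}{(2t-1)(1-e_t)}.$$
We have $p_2=8/9$, and $p_t<4/5$ for $t\ge3$ because $e_t<1/2$.

*Proposition 2*
For any program $\Pi$ with $n$ atoms,

(a) $\mathbb E\,K(\rho,0)\le 6\binom{n}{\lfloor n/2\rfloor}$,

(b) if $t\ge2$ and every proper rule has at most $t-1$ negated atoms, then $\mathbb E\,K(\rho,p_t)\le n(n+1)\,c_t^n$,

(c) if every proper rule has at most one negated atom, then $\mathbb E\,K(\rho,1)\le n(n+1)\,3^{n/3}$.

In each case some ranking meets the bound, and a random ranking meets twice the bound with probability at least $1/2$.

For instance, $c_3=31/19$, $c_4<1.725$ and $c_5<1.781$. As $t$ grows, $t(2-c_t)$ tends to $(e+1)/(2e-2)>1.08$. The inequality $c_t<2-1/t$ is equivalent to $e_t>(t-1)/(3t-1)$. This is immediate for $t=2,3$, and for $t\ge4$ it follows from $e_t>(t-1)/(et)$.

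### 4.2 Decisions with Restarts

A set $N$ of atoms is a *support* of an atom $a$ if $a\in G(\sigma\setminus N)$. The *support width* of $\Pi$ is the largest size of an inclusion-minimal support of an atom, or $0$ if there are no supports. For instance, the support width is at most $t-1$ if the body of every proper rule consists either of at most $t-1$ negated atoms or of a single positive atom. Longer positive bodies can create larger supports.

A *transversal* of a family of sets is a set that meets all its members. Let $\tau_t(n)$ be the largest number of minimal transversals of a family of nonempty subsets of an $n$-element set, each of size at most $t$.

*Proposition 3*
For any program with $n$ atoms and support width at most $t-1$, there is a strategy for choosing decision literals with the following property. Every conflict-driven path that uses this strategy and restarts after each application of *Learn LP* has at most $n^{t+1}\tau_t(n)+1$ conflicts.

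Unlike the strategies of Section 4.1, this one uses a precomputed family of sets that may be exponentially large.

### 4.3 Lower Bounds

A program without answer sets entails every clause, so a lower bound requires a restriction on learning. Call a conflict-driven path *propagation-based* if, whenever it adds a clause $D$ to $\Gamma$, no $\Gamma$-closed set contains $\overline D$. In other words, propagation refutes the negation of $D$ before $D$ is learned. The clause in the proof of Proposition 1(b) has this property, and so do the usual learned clauses (Section 6).

*Proposition 4*
Let $\Pi_0$ be a program with $A$ answer sets. Adding $A$ constraints over its atoms yields a program $\Pi$ without answer sets on which every finished propagation-based path has at least $A$ conflicts, whatever its decisions and restarts.

Define the *cost* of a program as the least number of conflicts on a finished propagation-based path.

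*Corollary 1*
The largest cost of a program with $n$ atoms in each of the following classes lies between the bounds shown. Constraints are unrestricted, and $t\ge2$.

| Class | Lower bound | Upper bound |
|---|---|---|
| all programs | $\binom{n}{\lfloor n/2\rfloor}$ | $6\binom{n}{\lfloor n/2\rfloor}$ |
| at most one negated atom per proper rule | $3^{\lfloor n/3\rfloor}$ | $n(n+1)3^{n/3}$ |
| support width at most $t-1$ | $\tau_t(n)$ | $n^{t+1}\tau_t(n)+1$ |
| at most $t-1$ negated atoms per proper rule | $\tau_t(n)$ | $n(n+1)c_t^n$ |

The lower bounds hold already for programs whose proper rules have no positive body atoms.

## 5 Proofs of Propositions 2, 3 and 4

### 5.1 Charging Conflicts to Sets of Literals

A set $\alpha$ of literals is *open* if it is contained in an incomplete closed set. Consider a conflict with record $P\,l^\Delta Q$, where $l$ is the last decision literal. We say that $\alpha$ *covers* this conflict if $\alpha\subseteq P$ and $\alpha$ contains all decision literals of $P$.

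*Lemma 2*
On a conflict-driven path, a consistent set $\alpha$ covers at most $n-|\alpha|$ conflicts. It covers none unless it is open.

*Proof*
The prefix $P$ is closed by Lemma 1(b), and it leaves $l$ unassigned. This proves the second claim.

Suppose that $\alpha$ covers a conflict with prefix $P_1$, at which $l'\vee C$ is learned, and a later conflict with prefix $P_2$. By Lemma 1(b), $P_2$ is closed with respect to all constraints learned before the later conflict. It contains $\alpha$, and hence the decision literals of $P_1$. By Lemma 1(a), it contains $P_1$. Thus it contains $\overline C$, and therefore $l'$. Since $l'\notin P_1$, we get $|P_2|>|P_1|$. The sizes of these prefixes lie between $|\alpha|$ and $n-1$. □

Call $X\subseteq\sigma$ *sufficient* if $G(X)\subseteq X$. By antimonotonicity, supersets of sufficient sets are sufficient.

*Lemma 3*
If $\alpha$ is open, then $\alpha^+$ is not sufficient and $\sigma\setminus\alpha^-$ is sufficient.

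*Proof*
Let $M\supseteq\alpha$ be closed and incomplete. The set $U=\sigma\setminus G(M^+)$ is unfounded on $M$. Indeed, if $a\leftarrow B$ is a rule with $a\in U$ and $B^-\cap M^+=\emptyset$, then $B^+\not\subseteq G(M^+)$. Hence $U\subseteq M^-$, and every unassigned atom lies in $G(M^+)\setminus M^+$. So $M^+$ is not sufficient, and neither is its subset $\alpha^+$.

Every rule used to compute $G(\sigma\setminus M^-)$ has $B^-\subseteq M^-$. Closure under *Unit Propagate LP* therefore gives $G(\sigma\setminus M^-)\subseteq M^+$. So $\sigma\setminus M^-$ is sufficient, and so is its superset $\sigma\setminus\alpha^-$. □

*Lemma 4*
No leaf of $T_{\rho,p}$ is open, and
$$K(\rho,p)\le1+\sum_{\alpha\text{ an open node of }T_{\rho,p}}(n-|\alpha|).$$

*Proof*
Let $\alpha$ be a leaf. If $\alpha^+$ violates no proper rule, then it is sufficient, and Lemma 3 applies. Otherwise let $a\leftarrow B$ be the first proper rule violated by $\alpha^+$. All atoms of $\{a\}\cup B^-$ are assigned by $\alpha$, so they are false in $\alpha$. Then $B\cup\{\neg a\}\subseteq\alpha$, and no closed set contains $\alpha$.

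Now consider a conflict $P\,l^\Delta Q$ on a path that follows the tree, with $l$ the last decision literal. Let $d$ be a decision literal of $P$, preceded by the prefix $P_0$. The record was $P_0$ when $d$ was decided, so $d$ assigns the label of $\alpha(P_0)$. The walk for $P$ passes through $\alpha(P_0)$ and continues by $d$. Hence $\alpha(P)$ covers the conflict. Apply Lemma 2, and add one for a possible final conflict without decision literals. □

### 5.2 Proof of Proposition 2(a)

Let $q_r$ be the fraction of the $r$-element subsets of $\sigma$ that are sufficient. The numbers $\delta_r=q_r-q_{r-1}$, for $1\le r\le n$, are nonnegative and have sum at most 1.

A node $\alpha$ of $T_{\rho,0}$ is specified by a word of signs. Fix a word with $w$ positive and $z$ negative signs. Then $\alpha^+$ is a uniformly random $w$-element set, and $\sigma\setminus\alpha^-$ is a uniformly random $(n-z)$-element set, with $\alpha^+\subseteq\sigma\setminus\alpha^-$. By Lemma 3, the node is open with probability at most
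$$q_{n-z}-q_w=\sum_{w<r\le n-z}\delta_r.$$
The expectation of the sum in Lemma 4 is thus at most $\sum_r\delta_rS_r\le\max_rS_r$, where, with $s=n+1-r$,
$$S_r=\sum_{0\le w<r}\ \sum_{0\le z<s}\binom{w+z}{w}(n-w-z).$$

We use the identity $\sum_{w<r}\sum_{z<s}\binom{w+z}{w}=\binom{r+s}{r}-1$. Summing it over the first upper limit from $1$ to $r$ gives
$$\sum_{w<r}\sum_{z<s}\binom{w+z}{w}(r-w)=\binom{n+2}{r}-1-r.$$
Symmetrically, the weight $s-z$ gives $\binom{n+2}{r+1}-1-s$. Since $n-w-z=(r-w)+(s-z)-1$,
$$S_r=\binom{n+1}{r-1}+\binom{n+1}{r}+\binom{n+1}{r+1}-(n+2).$$
Each binomial coefficient here is at most $2\binom{n}{\lfloor n/2\rfloor}$. Hence $1+S_r\le6\binom{n}{\lfloor n/2\rfloor}$. □

### 5.3 Proof of Proposition 2(b) and (c)

For $W\subseteq\sigma$, a *$W$-sequence* is a list $\mathbf y=y_1\ldots y_j$ of atoms such that
$$y_i\in E_i:=E(W\cup\{y_1,\ldots,y_{i-1}\})\qquad(1\le i\le j).$$
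Its atoms are distinct and lie outside $W$. This notion does not depend on the ranking. Let $\pi(\mathbf y)$ be the probability that a uniformly random ordering of these $j$ atoms satisfies the condition

$$y_i\text{ precedes }y_k\quad\text{whenever }i<k\text{ and }y_k\in E_i. \tag{3}$$

*Lemma 5*
With the convention $0^0=1$, the expected number of leaves of $T_{\rho,p}$ is at most
$$\sum_{W\subseteq\sigma}(1-p)^{|W|}\sum_{\mathbf y\text{ a }W\text{-sequence}}p^{|\mathbf y|}\,\pi(\mathbf y).$$

*Proof*
Associate with a leaf the set $W$ of its true early atoms and the list $\mathbf y$ of its true late atoms, in the order of the branch. Different leaves give different pairs, and $\mathbf y$ is a $W$-sequence.

Suppose that $i<k$ and $y_k\in E_i$. Then $y_k$ is unassigned at the node of the branch labeled $y_i$, so $\rho(y_i)<\rho(y_k)$. Thus the order by rank satisfies (3).

For a fixed pair $(W,\mathbf y)$, the atoms of $W$ are early and those of $\mathbf y$ are late with probability $(1-p)^{|W|}p^{|\mathbf y|}$. Conditional on this event, the ranks order the atoms of $\mathbf y$ uniformly. □

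We will use the hook length formula for forests (Knuth 1998, Section 5.1.4, Exercise 20). In a uniformly random ordering of the vertices of a rooted forest, every vertex precedes its children with probability $\prod_v1/h(v)$, where $h(v)$ is the size of the subtree rooted at $v$. By symmetry, every vertex follows its children with the same probability.

The next lemma is the main estimate. It shows that a sequence loses enough weight through (3) whenever the sets $E_i$ reuse atoms.

*Lemma 6*
Let $t\ge2$ and $\lambda=2t/(2t-1)$, and suppose that all sets $E(\cdot)$ have at most $t$ elements. For any $W$ and $j$, the sum of $p_t^j\,\pi(\mathbf y)$ over the $W$-sequences of length $j$ is at most $\lambda^{n-|W|}$.

*Proof*
Given a $W$-sequence $\mathbf y$ of length $j$, call an atom *free* if it is neither in $W$ nor in $\mathbf y$. The *owner* $o(a)$ of a free atom $a$ is the largest $i\le j$ with $a\in E_i$, or $0$ if there is no such $i$.

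Define a forest on $\{1,\ldots,j\}$ by making $k$ a child of $i\ge1$ if $i$ is the owner of $y_k$ relative to $y_1\ldots y_{k-1}$. Let $m_i$ be the number of children of $i$. Condition (3) puts every vertex before its children, so the hook length formula gives
$$\pi(\mathbf y)\le\prod_{i=1}^j\frac1{1+m_i}. \tag{4}$$

Put $\mu=(2t-2)/(2t-1)$ and $g(x)=\mu+(\lambda-\mu)x$. On $[0,1]$ the function $g$ is positive and increasing, and its integral is 1. With the constant $x_0=1$, define
$$\Phi(\mathbf y)=\int_{[0,1]^j}\ \prod_{i=1}^jx_i^{m_i}\prod_{a\text{ free}}g(x_{o(a)})\ dx_1\cdots dx_j.$$
For the empty sequence, $\Phi=\lambda^{n-|W|}$. The lemma therefore follows from the two inequalities
$$\Phi(\mathbf y)\ge\pi(\mathbf y),\qquad p_t\sum_{y\in E_{j+1}}\Phi(\mathbf y\,y)\le\Phi(\mathbf y). \tag{5}$$

To prove the first, let $s_i$ be the number of free atoms with owner $i$. Then
$$\Phi(\mathbf y)=\lambda^{s_0}\prod_{i=1}^j\int_0^1x^{m_i}g(x)^{s_i}\,dx.$$
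Both factors of each integrand are nondecreasing. Chebyshev's integral inequality and then Jensen's inequality give
$$\int_0^1x^{m_i}g(x)^{s_i}dx\ \ge\ \frac1{1+m_i}\int_0^1g(x)^{s_i}dx\ \ge\ \frac1{1+m_i}.$$
It remains to use (4) and $\lambda>1$.

To prove the second, let $E=E_{j+1}$ and $s=|E|$. We may assume $s\ge1$. Appending $y\in E$ multiplies the integrand by $x_{o(y)}$ and replaces the factors $g(x_{o(a)})$, for $a\in E$, by $g(x_{j+1})^{s-1}$. Nothing else changes. Integration over $x_{j+1}$ yields the factor
$$I_s=\int_0^1g(x)^{s-1}dx=\frac{\lambda^s-\mu^s}{s(\lambda-\mu)}.$$
So it suffices to prove that
$$p_t\,I_s\sum_{a\in E}u_a\le\prod_{a\in E}g(u_a)\qquad\text{for all }u\in[0,1]^E. \tag{6}$$

Both sides are affine in each $u_a$, so we need only check $u\in\{0,1\}^E$. If $u$ has $f$ ones, (6) reads $p_tI_sf\le\lambda^f\mu^{s-f}$. This is trivial for $f=0$. For $1\le f<s\le t$, passing from $f$ to $f+1$ multiplies $\lambda^f\mu^{s-f}/f$ by
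$$\frac t{t-1}\cdot\frac f{f+1}\le1.$$
Thus only the case $f=s$ remains. There the inequality says that
$$p_t\le\frac{\lambda-\mu}{1-(\mu/\lambda)^s}.$$
The right-hand side decreases with $s$ and equals $p_t$ at $s=t$. □

For sets of size two we can track $\pi$ exactly.

*Lemma 7*
Suppose that all sets $E(\cdot)$ have at most two elements. For any $j$, the sum of $\pi(\mathbf y)$ over the $\emptyset$-sequences of length $j$ is at most $3^{n/3}$.

*Proof*
Given $\mathbf y$, make $z$ the parent of $y_i$ whenever $E_i=\{y_i,z\}$ with $z\ne y_i$. Such a $z$ is not among $y_1,\ldots,y_i$. We obtain a forest on $\sigma$ in which every atom outside $\mathbf y$ is a root. Let $h(a)$ be the size of the subtree rooted at $a$. Condition (3) says that each atom of $\mathbf y$ follows its children, so $\pi(\mathbf y)=\prod_i1/h(y_i)$.

Put $\nu=3^{1/3}$, $\psi(1)=\nu$, $\psi(2)=\nu^2/2$, and $\psi(h)=1$ for $h\ge3$. All these values are at least 1. Define
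$$\Phi(\mathbf y)=\pi(\mathbf y)\prod_{a\text{ not in }\mathbf y}\psi(h(a)).$$
Then $\Phi\ge\pi$, and $\Phi=\nu^n$ for the empty sequence. It remains to show that $\sum_{y\in E_{j+1}}\Phi(\mathbf y\,y)\le\Phi(\mathbf y)$.

If $E_{j+1}=\{y\}$, appending $y$ divides $\Phi$ by $h(y)\psi(h(y))\ge1$. If $E_{j+1}$ consists of two roots with subtree sizes $h\le h'$, appending either one makes it a child of the other. The required inequality is then
$$\Bigl(\frac1h+\frac1{h'}\Bigr)\psi(h+h')\le\psi(h)\psi(h').$$
It is an equality for $(h,h')=(1,1)$ and $(1,2)$. For $h=1$ and $h'\ge3$ it follows from $4/3<\nu$. For $h\ge2$ the left-hand side is at most 1. □

*Proof of Proposition 2(b) and (c)*
The tree has one more leaf than inner nodes. By Lemma 4, $K(\rho,p)$ is therefore at most $n$ times the number of leaves.

In case (b), Lemmas 5 and 6 bound the expected number of leaves by
$$(n+1)\sum_{W\subseteq\sigma}(1-p_t)^{|W|}\lambda^{n-|W|}=(n+1)(1-p_t+\lambda)^n,$$
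and $1-p_t+\lambda=c_t$ by (1). In case (c), only $W=\emptyset$ contributes to Lemma 5, and Lemma 7 gives the bound $(n+1)3^{n/3}$. □

### 5.4 Proof of Proposition 3

Let $H_1,\ldots,H_m$ be the distinct sets $N\cup\{a\}$, where $N$ is a minimal support of $a$. They are nonempty and have at most $t$ elements, so $m\le n^t$. An atom belongs to $G(X)$ exactly when one of its minimal supports is disjoint from $X$. Hence $X$ is sufficient exactly when it meets every $H_i$.

For a set $X$ that is not sufficient, let $i(X)$ be the least $i$ with $X\cap H_i=\emptyset$. Let $\mathcal B$ consist of those sets $X$ that are not sufficient and are minimal transversals of $\{H_1,\ldots,H_{i(X)-1}\}$. Then $|\mathcal B|\le m\,\tau_t(n)$.

If $M$ is closed and incomplete, then $M^+$ is not sufficient, by Lemma 3. Shrinking $M^+$ to a minimal transversal of $\{H_1,\ldots,H_{i(M^+)-1}\}$ shows that

$$M^+\text{ contains some }X'\in\mathcal B\text{ with }i(X')=i(M^+). \tag{7}$$

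The restarts divide the path into rounds, each beginning in a state $\emptyset||\Gamma$. Call $X\in\mathcal B$ *live* in this round if it is contained in an incomplete $\Gamma$-closed set. If no set is live, then by (7) no decision occurs in the round. Otherwise choose a live set $X$ with $i(X)$ as large as possible, and put $H=H_{i(X)}$. By (7) and the choice of $X$,

$$\text{no incomplete }\Gamma\text{-closed set contains both }X\text{ and an atom of }H. \tag{8}$$

The strategy first decides unassigned atoms of $X$ to be true. By Lemma 1(a), the record remains inside an incomplete $\Gamma$-closed superset of $X$. Thus no conflict occurs and no atom of $X$ becomes false, and the path reaches an incomplete $\Gamma$-closed record $P\supseteq X$.

By (8), no atom of $H$ is true in $P$. By Lemma 3, $\sigma\setminus P^-$ is sufficient and so meets $H$. Hence some $y\in H$ is unassigned, and the strategy decides $y$ to be true. By (8), propagation now either finishes the path or leads to a conflict. This conflict is covered by $X$.

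Every conflict with a decision literal is thus covered by a member of $\mathcal B$. By Lemma 2, there are at most $n|\mathcal B|+1\le n^{t+1}\tau_t(n)+1$ conflicts. □

### 5.5 Proofs of Proposition 4 and Corollary 1

*Proof of Proposition 4*
Let $\mathcal A$ be the family of complete consistent sets $L$ such that $L^+$ is an answer set of $\Pi_0$. Obtain $\Pi$ by adding the constraint $\leftarrow L$ for every $L\in\mathcal A$. This program has no answer sets, so a finished path ends in *FailState*. Say that $L\in\mathcal A$ *survives* at a state $M||\Gamma$ if $L\models\Gamma$.

Suppose that distinct sets $L$ and $L'$ survive. By (2), both are $\Gamma$-closed for $\Pi_0$, and so is $L\cap L'$. Answer sets are incomparable, so $|L\cap L'|\le n-2$. An added constraint takes part only in *Backchain False*, and only when $n-1$ of its literals are present. Hence $L\cap L'$ is also $\Gamma$-closed for $\Pi$.

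If a clause $D$ is false in both $L$ and $L'$, then $\overline D\subseteq L\cap L'$, and a propagation-based path cannot learn $D$ at this state. Each learned clause therefore removes at most one survivor. When *Fail* is applied, no $\Gamma$-closed set exists by Lemma 1(a), so at most one survivor is left. The path has at least $A-1$ conflicts followed by learning, and one followed by *Fail*. □

*Proof of Corollary 1*
The upper bounds follow from Propositions 1–3, with the clause $\overline l\vee\overline P$ learned at every backjump.

For the lower bounds, let $\mathcal H$ be a family of nonempty subsets of an $n$-element set. Take the rules
$$a\leftarrow\{\neg b:b\in H\setminus\{a\}\}\qquad(a\in H\in\mathcal H).$$
Make each unused atom $b$ occur by adding the vacuous constraint $\leftarrow b,\neg b$. For this program, $G(X)\subseteq X$ says that $X$ is a transversal of $\mathcal H$. The inclusion $X\subseteq G(X)$ says that for each $a\in X$ some $H\in\mathcal H$ has $H\cap X=\{a\}$. So the answer sets are the minimal transversals. If the members of $\mathcal H$ have at most $t$ elements, the program belongs to the last two classes of the table. Adding constraints preserves all four classes.

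Now apply Proposition 4. For the first row take all sets of size $\lfloor n/2\rfloor+1$. For the second take the edges of $\lfloor n/3\rfloor$ disjoint triangles. For the last two take a family that attains $\tau_t(n)$. □

## 6 Smodels$_{cc}$ and Sup Algorithms

The priorities of SMODELS$_{cc}$ put *Backjump LP* and *Fail* first and *Decide* last, so they enforce (i) and (ii). We check that the two learning schemes of Lierler (2011) also fit our definitions.

These schemes attach to each nondecision literal $z$ a clause $z\vee R$, its *reason*. We take the reasons constructed in the proof of Lemma 8 of that paper, and the learned clause for a literal added by *Backjump LP*. In each case $\overline R$ consists of earlier literals of the record that suffice for a propagation rule to produce $z$. Hence

$$\text{every }\Gamma\text{-closed set containing }\overline R\text{ contains }z. \tag{9}$$

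Both schemes start with the reason of the last literal of the conflict and resolve it repeatedly with reasons of earlier literals. For each clause $D$ obtained, $\overline D$ lies in the largest consistent prefix of the record. *Decision* stops when $\overline D$ contains only decision literals. *FirstUIP* stops when $\overline D$ has just one literal on its highest decision level.

*Proposition 5*
At a conflict $P\,l^\Delta Q||\Gamma$ of a conflict-driven path, with $l$ the last decision literal, both schemes return an asserting clause $D$ such that no $\Gamma$-closed set contains $\overline D$.

*Proof*
By (9), no $\Gamma$-closed set contains the complement of the initial clause. Again by (9), a $\Gamma$-closed set that contains the complement of a resolvent contains the complement of the preceding clause. This proves the second claim.

The prefix $P$ is $\Gamma$-closed and contains no literal of $Q$. By (9), the reason $z\vee R$ of each $z\in Q$ has $\overline R\not\subseteq P$. By induction, the complement of every clause obtained has a literal outside $P$. When either scheme stops, there is exactly one such literal. It lies in a consistent extension of $P$, so it is unassigned by $P$. □

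Thus the results of Section 4 apply to SMODELS$_{cc}$ with either scheme and without forgetting. SUP differs in that it prefers *Decide* to *Unfounded*, and the upper bounds do not survive this change.

*Proposition 6*
Let $\Pi$ consist of the rules $a\leftarrow a$ for $n$ atoms $a$, and of the constraints $\leftarrow L$ for all complete consistent sets $L$. Every path to *FailState* that obeys the priorities of SUP, satisfies (ii)–(iv), and uses *Decision* or *FirstUIP* has at least $2^{n-1}$ conflicts.

*Proof*
*Backchain False* applies to every complete consistent record, so SUP never uses *Unfounded*. Read "$\Gamma$-closed" without that rule. Lemma 1 and Proposition 5 then hold for the path, with the same proofs.

Every complete consistent set that satisfies $\Gamma$ is $\Gamma$-closed in this sense for the rules $a\leftarrow a$. Among any three complete consistent sets, two differ in at least two atoms. The argument for Proposition 4 now shows that each learned clause removes at most two of the $2^n$ initial survivors, and that at most two remain at the end. □

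## 7 Related Work

The framework of Lierler (2011) was extended to further solvers and languages by Lierler and Truszczyński (2011) and Brochenin et al. (2014). Marić and Janičić (2011) formalized termination proofs for abstract SAT solvers with restarts and forgetting. The correctness theorems in these papers are qualitative.

The closest quantitative work is by Lonc and Truszczyński (2004; 2006). Up to a factor linear in the size of the program, their algorithms take time $O(2^n/\sqrt n)$ in general, $O(3^{n/3})$ for rules with two literals, and $O(1.6701^n)$ for rules with three literals, counting the head. They also analyze SMODELS on rules with two literals. Our bounds concern a solver with learning, and they place no limit on positive bodies or constraints. The programs with many answer sets used in the first two rows of Corollary 1 are theirs. Their construction also gives $\tau_t(n)\ge\binom{2t-1}{t}^{\lfloor n/(2t-1)\rfloor}$.

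Monotone local search (Fomin et al. 2019) enumerates the minimal transversals of a family of sets of size at most $t$ with base $2-1/t$. Gaspers and Lee (2017) obtained the base $1.6627$ for $t=3$. Our division into early and late atoms is a decision tree counterpart of that method, and resembles the random restrictions of Miltersen et al. (2005). Taking $p=1/t$ and using only $\pi\le1$ in Lemma 5 recovers the base $2-1/t$.

The branching on a violated clause is that of Monien and Speckenmeyer (1985). Gurumukhani et al. (2024) analyzed it under a random order of branches and obtained bounds for clauses of width three. A product of the form (4) appears in their Fact 5. The integral potential of Lemma 6, which sums such products for every $t$, is our addition.

The growth of propagation under asserting clauses, used in Lemma 2, is the idea behind the simulations of resolution by Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011). Section 5.2 uses random chains in the manner of Lubell (1966). The family $\mathcal B$ in Section 5.4 consists of intermediate results of the sequential transversal method of Berge (1989). Propagation-based learning adapts the clause check of Goldberg and Novikov (2003).

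## 8 Conclusions

We strengthened the termination theorem for $\text{SML}_\Pi$ to explicit bounds for conflict-driven paths with suitable decisions and no forgetting. For propagation-based learning, the worst-case number of conflicts is $\Theta(2^n/\sqrt n)$ on arbitrary normal programs. Up to polynomial factors, it is $3^{n/3}$ with one negated atom per proper rule, and $\tau_t(n)$ for support width at most $t-1$, with $t$ fixed.

For programs with at most $t-1$ negated atoms per proper rule and arbitrary positive bodies, the exact exponent remains open when $t\ge3$. For $t=3$ our results place the base between $10^{1/5}>1.584$ and $31/19<1.632$.

## References

Atserias, A., Fichte, J. K., and Thurley, M. 2011. Clause-learning algorithms with many restarts and bounded-width resolution. *Journal of Artificial Intelligence Research* 40.

Berge, C. 1989. *Hypergraphs*. North-Holland.

Brochenin, R., Lierler, Y., and Maratea, M. 2014. Abstract disjunctive answer set solvers. In *Proceedings of ECAI*.

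Fomin, F. V., Gaspers, S., Lokshtanov, D., and Saurabh, S. 2019. Exact algorithms via monotone local search. *Journal of the ACM* 66.

Gaspers, S. and Lee, E. 2017. Exact algorithms via multivariate subroutines. arXiv:1704.07982.

Goldberg, E. and Novikov, Y. 2003. Verification of proofs of unsatisfiability for CNF formulas. In *Proceedings of DATE*.

Gurumukhani, M., Paturi, R., Pudlák, P., Saks, M., and Talebanfard, N. 2024. Local enumeration and majority lower bounds. arXiv:2403.09134.

Knuth, D. E. 1998. *The Art of Computer Programming*, Vol. 3, 2nd ed. Addison-Wesley.

Lierler, Y. 2011. Abstract answer set solvers with backjumping and learning. *Theory and Practice of Logic Programming* 11. Numbering follows the long version, arXiv:1001.0820.

Lierler, Y. and Truszczyński, M. 2011. Transition systems for model generators: a unifying approach. arXiv:1105.0650.

Lonc, Z. and Truszczyński, M. 2004. Computing stable models: worst-case performance estimates. *Theory and Practice of Logic Programming* 4. Preliminary version: arXiv:cs/0205013.

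Lonc, Z. and Truszczyński, M. 2006. Computing minimal models, stable models and answer sets. *Theory and Practice of Logic Programming* 6. arXiv:cs/0506104.

Lubell, D. 1966. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1.

Marić, F. and Janičić, P. 2011. Formalization of abstract state transition systems for SAT. arXiv:1108.4368.

Miltersen, P. B., Radhakrishnan, J., and Wegener, I. 2005. On converting CNF to DNF. *Theoretical Computer Science* 347.

Monien, B. and Speckenmeyer, E. 1985. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10.

Nieuwenhuis, R., Oliveras, A., and Tinelli, C. 2006. Solving SAT and SAT modulo theories: from an abstract Davis–Putnam–Logemann–Loveland procedure to DPLL(T). *Journal of the ACM* 53.

Pipatsrisawat, K. and Darwiche, A. 2011. On the power of clause-learning SAT solvers as resolution engines. *Artificial Intelligence* 175.

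Saccà, D. and Zaniolo, C. 1990. Stable models and non-determinism in logic programs with negation. In *Proceedings of PODS*.
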